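\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dnf}{dnf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\1}{\mathbf 1}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Perron Clusters in Nonreversible Markov Chains:\\ Eigenvalues versus Singular Values of Laplacian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Markov chain with $k$ clusters is expected to have $k$ eigenvalues near $1$, and its Laplacian $I-T$ is known to have $k$ small singular values. We determine how these two signals are related without assuming reversibility. In the worst case they differ by a factor of order $n$, and by no more. There is an $n$-state chain with two clusters, in which every state leaves its cluster with probability at most $16/n$, whose eigenvalues are $1,0,\dots,0$. Such chains are exceptional. After a random perturbation of size $\delta$ of an arbitrary stochastic matrix, with high probability and for every $k$, the $k$th smallest eigenvalue modulus and the $k$th smallest stationary-weighted singular value of the Laplacian agree within a factor $O(\log(n/\delta))$. This order is optimal. A matching entrywise bound for invariant subspaces gives exact recovery of the clusters. We prove related bounds when only the holding probabilities are random, and when the diagonal blocks have spectral gaps.
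\end{abstract}

\noindent\textbf{AMS classification numbers}: 15A18, 15A42, 15B51, 60J10.

\tableofcontents

\section{Introduction and preliminaries}

Many methods for finding clusters in a Markov chain rest on one principle. If the states fall into $k$ weakly coupled groups, then the transition matrix $T$ should have $k$ eigenvalues close to $1$, called a \emph{Perron cluster}, with right eigenvectors that are nearly constant on the groups. The principle goes back to Simon and Ando \cite{SA}. It underlies aggregation in queueing networks \cite{Cou} and Perron cluster analysis in molecular dynamics \cite{DHFS,DW}, including its nonreversible versions \cite{RWFRG}.

For reversible chains the Perron cluster is supplied by the Courant--Fischer theorem. For other chains the usual justification is to let the coupling $\epsilon$ tend to zero with the blocks held fixed. General perturbation theory adds little: the Ostrowski--Elsner bound is of order $\epsilon^{1/n}$, and bounds of Bauer--Fike type are linear in an eigenvector condition number \cite{SS}.

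Cole and Kirkland \cite{CK} proposed using the small singular values of the Laplacian $I-T$ instead. They proved that a nearly decoupled chain always has such singular values, and Cole \cite{Cole} gave conditions under which the singular vectors recover the clusters. Their work raises a basic question. Can singular values detect clusters that eigenvalues miss, and if so, by how much and how often?

We answer this question as follows. Suppose that there are $n$ states and $k$ clusters, and that each state leaves its cluster with probability at most $\epsilon$. Singular values are taken in the stationary inner product.
\begin{enumerate}[a)]
\item \emph{Worst case.} There are always $k$ eigenvalues within $O(n\epsilon)$ of $1$, and the factor $n$ is necessary. For any $k$ and $\epsilon$, a chain with $O(k^2/\epsilon)$ states can have no nonzero eigenvalue other than a simple eigenvalue $1$ (Corollary~\ref{cor:worst}, Theorem~\ref{thm:hidden}, Corollary~\ref{cor:hidden}).
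\item \emph{Typical case.} After a random perturbation of size $\delta$, the factor $n$ drops to $\log(n/\delta)$, which is again optimal. Every eigenvalue modulus of $I-T$ is then within this factor of the singular value with the same index. If the $(k+1)$st eigenvalue of $T$ is at distance at least $C\epsilon\log(n/\delta)$ from $1$, then the invariant subspace of the first $k$ classifies every state correctly (Theorem~\ref{thm:dense}).
\item \emph{Sparse perturbations.} It is enough to slow each state down by a small random amount, which creates no new transitions between states. The factor is then $k$ times a product of two logarithms (Theorem~\ref{thm:hold}).
\item \emph{Blocks with gaps.} If each diagonal block, or its dangling node fix, has only one eigenvalue near $1$, then the factor is $O(k\log n)$ with no randomness. The logarithm is necessary (Theorem~\ref{thm:blocks}, Example~\ref{ex:clock}).
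\end{enumerate}
The upper bounds in a)--c) come from one deterministic estimate, Theorem~\ref{thm:res}, in which nonnormality enters only through the \emph{logarithm} of a resolvent norm.

The closest earlier work is that of Mehta and Schulman \cite{MS}, which concerns $k=2$. They showed that a doubly stochastic matrix with edge expansion $\phi$ has a nontrivial eigenvalue with $1-\re\lambda\le35n\phi$, and extended the bound to nonnegative matrices. They also constructed doubly stochastic matrices with $\phi\le1/\sqrt n$ and eigenvalues $1,0,\dots,0$; a candidate family with $\phi=O(1/n)$ appears in \cite{Meh}. Example~\ref{ex:ds} shows that $1/n$ is the correct order. Theorem~\ref{thm:hidden} attains that order under the stronger requirement that \emph{every} row leak slowly. For the opposite implication, from an eigenvalue near $1$ to decoupling, see \cite{HM}. The second smallest weighted singular value was studied by Chatterjee \cite{Cha} and Xu \cite{Xu}.

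Several of our tools are borrowed. Bounding matrix powers by Cauchy estimates on the resolvent is standard \cite{TE}, and it is well known that noise tames the resolvent \cite{SST,BKMS}. We use the fractional moment method of Aizenman and Molchanov \cite{AM}, and the positivity of traces familiar from the nonnegative inverse eigenvalue problem \cite{BH}.

\subsection{Outline}

\begin{itemize}
\item Section~\ref{sec:def} defines two notions of clustering, and Section~\ref{sec:loss} reduces our question to bounding a single quantity, the loss factor.
\item Section~\ref{sec:res} bounds the loss factor in terms of the resolvent.
\item Sections~\ref{sec:dense}--\ref{sec:blocks} prove b), c) and d).
\item Section~\ref{sec:ex} constructs the extremal chains.
\item Section~\ref{sec:open} lists what remains open.
\end{itemize}

\subsection{Notation and definitions}

Throughout, $T=[t_{xy}]$ is a stochastic matrix of order $n\ge2$, $L=I-T$, and $G(z)=(zI+L)^{-1}$. Vectors may be complex. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

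\begin{itemize}
\item The eigenvalues of $L$, with algebraic multiplicity, are $\mu_1,\dots,\mu_n$, where $0=|\mu_1|\le\dots\le|\mu_n|\le2$. Thus $|\mu_k|$ is the distance from $1$ to the $k$th nearest eigenvalue of $T$.
\item For $r>0$, $U_r$ is the sum of the generalised right eigenspaces of $L$ for the eigenvalues of modulus less than $r$.
\item If $T$ is irreducible, $\pi$ is its stationary distribution, and $\langle f,g\rangle=\sum_x\pi_x\overline{f_x}g_x$, with norm $\|\cdot\|_\pi$. The singular values of $L$ in this inner product are $0=\sigma_1\le\dots\le\sigma_n$. For doubly stochastic $T$ these are the singular values used in \cite{CK}, listed in the opposite order.
\item A norm without a subscript is either $\|\cdot\|_\infty$ or, for irreducible $T$, $\|\cdot\|_\pi$. Matrices carry the induced norm.
\item $\M_r$ denotes the mean over the circle $|z|=r$. Recall that $\M_r\log|z+\mu|=\log\max\{r,|\mu|\}$.
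\item The \emph{dangling node fix} \cite{CK} of a sub-stochastic matrix $B$ of order $m$ is $\dnf(B)=B+\frac1m(\1-B\1)\1^\top$.
\end{itemize}

In both norms $\|T\|=1$, so the Neumann series gives
\begin{equation}\label{eq:right}
\|G(z)\|\le1/\re z\qquad(\re z>0).
\end{equation}
For irreducible $T$ we also have
\begin{equation}\label{eq:form}
\re\langle f,Lf\rangle=\tfrac12\sum_{x,y}\pi_xt_{xy}|f_x-f_y|^2\ge0.
\end{equation}

We use basic potential theory, for which see \cite{Ran}. In particular, if $F$ is a nonzero rational function, scalar or operator valued, with no poles in an open disc, then $\log\|F\|$ is at most the Poisson integral of its boundary values. Poles on the circle are harmless: they can be cleared by a polynomial $p$ with zeros on the circle, and $\log|p|$ equals its own Poisson integral. On the concentric disc of half the radius, the Poisson kernel is at most $3$.

\section{Main results}

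\subsection{Definitions of clustering}\label{sec:def}

Our first notion is the classical one.

\begin{defn}[Coupling]
The \emph{coupling} of a partition of the states into nonempty blocks $S_1,\dots,S_k$ is $\epsilon=\max_i\max_{x\in S_i}\sum_{y\notin S_i}t_{xy}$.
\end{defn}

The $\infty$-norm distance from $T$ to the nearest direct sum of stochastic matrices on these blocks is $2\epsilon$, so this is the notion of a nearly decoupled chain in \cite{CK}. Our second notion averages the rows, as in the coupling matrix of \cite{DHFS}.

\begin{defn}[Conductance]
For irreducible $T$, let $\phi_k$ be the minimum, over disjoint nonempty sets $S_1,\dots,S_k$, of $\max_i\pi(S_i)^{-1}\sum_{x\in S_i,\,y\notin S_i}\pi_xt_{xy}$.
\end{defn}

A partition into $k$ blocks with coupling $\epsilon$ gives $\phi_k\le\epsilon$. Singular values detect both kinds of clustering with no dependence on $n$. For $k=2$ the next lemma is in \cite{Cha,Xu}, with larger constants.

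\begin{lemma}\label{lem:buser}
If $T$ is irreducible and $2\le k\le n$, then $\sigma_k\le4\phi_k$.
\end{lemma}

\begin{proof}
Take optimal sets $S_i$, and put $s=4\phi_k$ and $R=sG(s)$. Then $R$ is the transition matrix for a geometric number of steps of $T$, with mean $1/s$. By stationarity and a union bound over these steps,
\[\sum_{x\in S_i,\,y\notin S_i}\pi_xR_{xy}=\sum_{x\notin S_i,\,y\in S_i}\pi_xR_{xy}\le\pi(S_i)/4.\]
Let $f$ be a real linear combination of the indicator vectors of the $S_i$. Apply \eqref{eq:form} to $R$, and bound each nonzero term using $(f_x-f_y)^2\le2f_x^2+2f_y^2$. This gives $\langle f,f-Rf\rangle\le\frac12\|f\|_\pi^2$, which rearranges to $\|f-Rf\|_\pi\le\|Rf\|_\pi$. Since $f-Rf=LRf/s$, we have $\|Lg\|_\pi\le s\|g\|_\pi$ on the $k$-dimensional space of vectors $g=Rf$.
\end{proof}

\subsection{Small loss factor implies Perron cluster}\label{sec:loss}

The following quantity measures how far a slowly varying vector can be from the invariant subspace of the eigenvalues near $1$.

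\begin{defn}[Loss factor]
For $r>0$, let $K(r)$ be the least constant such that
\[\dist(f,U_r)\le K(r)\,\|Lf\|/r\qquad\text{for all }f.\]
We write $K_\infty$ or $K_\pi$ to specify the norm.
\end{defn}

For a reversible chain $K_\pi(r)\le1$. In general,
\begin{equation}\label{eq:mono}
K(r)\le(r/r')K(r')\qquad\text{whenever }U_{r'}\subseteq U_r.
\end{equation}
If $r=|\mu_k|>0$, then $\dim U_r<k$. Applying the definition to $f\perp U_r$ and using the max--min formula for $\sigma_k$, we obtain
\begin{equation}\label{eq:musigma}
|\mu_k|\le K_\pi(|\mu_k|)\,\sigma_k.
\end{equation}
The $\infty$-norm gives information about each state.

\begin{proposition}\label{prop:cluster}
Suppose that $T$ has a partition into $k\ge2$ blocks with coupling $\epsilon$. Let $r>0$ and $\eta=2\epsilon K_\infty(r)/r$.
\begin{enumerate}[a)]
\item Every vector $f$ that is constant on the blocks is within $\infty$-distance $\eta\|f\|_\infty$ of $U_r$.
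\item If $\eta<1$, then $\dim U_r\ge k$. Hence $|\mu_k|\le2\epsilon K_\infty(|\mu_k|)$ whenever $\mu_k\ne0$.
\item If $\eta\le1/5$ and $r\le|\mu_{k+1}|$, then states $x$ and $y$ lie in the same block if and only if
\[d(x,y):=\max\{|u_x-u_y|:u\in U_r,\ \|u\|_\infty\le1\}\le1.\]
\end{enumerate}
\end{proposition}

\begin{proof}
Part a) holds because $\|Lf\|_\infty\le2\epsilon\|f\|_\infty$.

Choose one representative in each block. Let $Pu$ be the block-constant vector that agrees with $u$ at the representatives. Suppose that $\eta<1$, and let $f^{(0)}=f$ be block-constant. Choose $u^{(i)}\in U_r$ within $\eta\|f^{(i)}\|_\infty$ of $f^{(i)}$, and put $f^{(i+1)}=P(f^{(i)}-u^{(i)})$. Then $\|f^{(i)}\|_\infty\le\eta^i\|f\|_\infty$, and $u=\sum_iu^{(i)}\in U_r$ satisfies
\[Pu=f,\qquad\|u-f\|_\infty=\Big\|\sum_i(I-P)(u^{(i)}-f^{(i)})\Big\|_\infty\le\frac{2\eta}{1-\eta}\|f\|_\infty.\]
So $P$ maps $U_r$ onto a space of dimension $k$. This proves b); for its last assertion take $r=|\mu_k|$.

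In c) we have $\dim U_r=k$, so $P$ is injective on $U_r$. Hence $\|u-Pu\|_\infty\le\frac12\|Pu\|_\infty$ for every $u\in U_r$. If $x$ and $y$ share a block, take $x$ as its representative to get $d(x,y)\le1/2$. Otherwise take both as representatives, and let $Pu$ have entries $\pm1$ with opposite signs at $x$ and $y$. Then $\|u\|_\infty\le3/2$, so $d(x,y)\ge4/3$.
\end{proof}

Since $U_r$ is closed under conjugation, real vectors suffice in the definition of $d(x,y)$, which is therefore the value of a linear program.

\subsection{The loss factor is logarithmic in the resolvent}\label{sec:res}

In either norm, define
\[h(r)=\M_r\log\big(e+r\|G(z)\|\big).\]

\begin{theorem}\label{thm:res}
For every $r>0$ we have $K(r)\le50h(r)$. If $T$ is irreducible and $|\mu_k|<r$, then also $\sigma_k\le50\,r\,h_\pi(r)$.
\end{theorem}

The proof uses the following lemma.

\begin{lemma}\label{lem:log}
Let $A$ be an operator on a nonzero finite-dimensional complex normed space. Suppose that $\|(sI+A)^{-1}\|\le1/s$ for all $s>0$, and that $A$ has no eigenvalue of modulus less than $r$.
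\begin{enumerate}[a)]
\item If $r\|(zI+A)^{-1}\|\le M$ for $|z|\le r/2$, where $M\ge2$, then $r\|A^{-1}\|\le13\lceil\log_3M\rceil$.
\item If $\M_r\log^+(r\|(zI+A)^{-1}\|)\le h$, where $h\ge1$, then $r\|A^{-1}\|\le50h$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Put $s=r/8$, $R=s(sI+A)^{-1}$ and $m=\lceil\log_3M\rceil$. Apply Cauchy's estimate on the circle $|z-s|=3s$ to the expansion $(zI+A)^{-1}=\sum_{j\ge0}(s-z)^j(sI+A)^{-j-1}$. It gives
\[\|R^m\|\le s^m(M/r)(3s)^{1-m}=\tfrac38M3^{-m}\le\tfrac38.\]
On the other hand, $f-R^mf=s^{-1}(R+\dots+R^m)Af$ and $\|R\|\le1$. Hence $\frac58\|f\|\le(8m/r)\|Af\|$.

b) By the Poisson bound, a) applies with $M=e^{3h}$, and $13\lceil3h/\log3\rceil\le50h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
If $U_r=\mathbb C^n$, then $K(r)=0$. Otherwise let $A$ be the operator induced by $L$ on $\mathbb C^n/U_r$, with the quotient norm. It has no eigenvalue of modulus less than $r$. Its resolvent is induced by $G(z)$, so it has norm at most $\|G(z)\|$. By \eqref{eq:right} and Lemma~\ref{lem:log},
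\[\dist(f,U_r)\le\|A^{-1}\|\,\|Lf\|\le50h(r)\|Lf\|/r.\]

For the second assertion we may assume $k\ge2$. Let $U'$ be the orthogonal complement of $\1$ in $U_r$. It is $L$-invariant, and $L$ is invertible on it. Now let $A=(L|_{U'})^{-1}$. By \eqref{eq:form}, $\re\langle f,Af\rangle\ge0$, so $\|(sI+A)^{-1}\|_\pi\le1/s$. The eigenvalues of $A$ have modulus greater than $1/r$, and for $w=1/z$ we have $w(wI+A)^{-1}=I-zG(z)$ on $U'$. Lemma~\ref{lem:log} b), at radius $1/r$, gives $\|L|_{U'}\|_\pi\le50rh_\pi(r)$. Since $L\1=0$, the same bound holds on $U_r$, which has dimension at least $k$.
\end{proof}

\begin{corollary}\label{cor:worst}
For every $T$ and $r$ we have $h(r)\le3n$, and so $K(r)\le150n$. A partition into $k$ blocks with coupling $\epsilon$ therefore forces $|\mu_k|\le300n\epsilon$. For irreducible $T$,
\[\sigma_k/(150n)\le|\mu_k|\le150n\,\sigma_k.\]
\end{corollary}

\begin{proof}
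Let $R=rG(r)$. For $|z|=r$ let $w=1-z/r$, so that $|w|\le2$ and $rG(z)=(I-wR)^{-1}R$. Write
\[p(w)=\det(I-wR)=\sum_ic_iw^i=\prod_j\frac{z+\mu_j}{r+\mu_j}.\]
As $\|R\|\le1$, we have $\sum_i|c_i|\le2^n$ and $|p(w)|\le3^n$. The product formula gives $\M_r\log|p(w)|\ge-n\log2$. The adjugate of $I-wR$ is $\sum_{j<n}w^j\sum_{i\le j}c_iR^{j-i}$, which has norm at most $4^n$. Therefore
\[h(r)\le\log(e3^n+4^n)+n\log2\le3n.\]
The rest follows from Theorem~\ref{thm:res}, Proposition~\ref{prop:cluster} and \eqref{eq:musigma}.
\end{proof}

Next we obtain a bound of Bauer--Fike type in which the condition number is replaced by its logarithm.

\begin{corollary}\label{cor:kappa}
Suppose that $L=V\diag(\mu_j)V^{-1}$, and put $\kappa=\|V\|\|V^{-1}\|$ and $K=13\lceil\log_3(2\kappa)\rceil$. Then $K(r)\le K$ for all $r$. If the norm is $\|\cdot\|_\pi$, then $\sigma_k/K\le|\mu_k|\le K\sigma_k$ for all $k$.
\end{corollary}

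\begin{proof}
Follow the proof of Theorem~\ref{thm:res}. The resolvent of the first operator $A$ is induced by $VDV^{-1}$, where $D$ is diagonal with entries $1/(z+\mu_j)$ for $|\mu_j|\ge r$ and $0$ otherwise. That of the second is the restriction of such a matrix, with entries $1/(w+\mu_j^{-1})$ for $0<|\mu_j|<r$. In both cases Lemma~\ref{lem:log} a) applies with $M=2\kappa$.
\end{proof}

\subsection{Random perturbation implies Perron cluster}\label{sec:dense}

We now show that every stochastic matrix is surrounded by chains whose loss factor is logarithmic.

\begin{theorem}\label{thm:dense}
Let $T_0$ be any stochastic matrix of order $n$, and let $0<\delta\le1$ and $0<\beta\le1/2$. Let $T=(1-\delta)T_0+\delta X$, where the rows of $X$ are independent and uniform on the probability simplex. Put $\Lambda=\log(n/(\delta\beta))$. With probability at least $1-\beta$, all of the following hold.
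\begin{enumerate}[a)]
\item $K(r)\le C\Lambda$ for all $r>0$, in both norms.
\item For every $k$,
\[\frac{\sigma_k}{C\Lambda}\le|\mu_k|\le C\Lambda\,\sigma_k.\]
\item If $T$ has a partition into $k$ blocks with coupling $\epsilon$, then $|\mu_k|\le C\Lambda\epsilon$. For every $r$, the indicator vector of each block is within $C\Lambda\epsilon/r$ of $U_r$ in the $\infty$-norm. If $|\mu_{k+1}|\ge C\Lambda\epsilon$, then the test in Proposition~\ref{prop:cluster} c), with $r=|\mu_{k+1}|$, recovers the partition exactly.
\end{enumerate}
\end{theorem}

The coupling of a partition for $T$ exceeds its coupling for $T_0$ by at most $\delta$.

Here and in the next subsection we need only control finitely many circles. Given $0<a\le|\mu_2|$, call the numbers $a,2a,4a,\dots$ that are at most $4$ the \emph{grid radii}. For $r>2$ we have $K(r)=0$. For $r\le2$, \eqref{eq:mono} gives a grid radius $r'$ with
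\begin{equation}\label{eq:grid}
U_{r'}\subseteq U_r,\qquad K(r)\le2K(r').
\end{equation}
Indeed, take $r'\in[r/2,r]$ if $r\ge a$, and $r'=a$ otherwise.

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Each entry of $X$ is less than $t$ with probability at most $nt$. So with probability at least $1-\beta/2$, every entry of $T$ is at least $a=\delta\beta/(2n^3)$. In that case $\pi_x\ge a$ for all $x$. Also $|\mu_2|\ge a$, because $T$ acts modulo constant vectors as $T-a\1\1^\top$, which has $\infty$-norm $1-na$. There are at most $C\Lambda$ grid radii.

Fix a grid radius $r$; the following estimates do not condition on the event above. By Fubini's theorem, for almost every $z$ with $|z|=r$ the matrix $B=zI+L$ is almost surely invertible. Fix such a $z$ and a state $x$. Condition on the rows of $B$ other than row $x$, and choose a vector $u$ that they annihilate, with $\|u\|_\infty=1$. Then
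\[G(z)e_x=u/(Bu)_x,\qquad(Bu)_x=zu_x+\sum_yt_{xy}(u_x-u_y).\]
Let $\omega=|u_y-u_{y'}|$ be the largest difference between two entries of $u$.

If $\omega\le r/8$, then $|u_x|\ge1/2$ and $|(Bu)_x|\ge3r/8$. If $\omega>r/8$, condition also on the entries in row $x$ of $X$ other than $X_{xy}$ and $X_{xy'}$. Then $X_{xy}$ is uniform on $[0,S]$, where $S=X_{xy}+X_{xy'}$. Moreover $(Bu)_x$ is an affine function of $X_{xy}$, with slope of modulus $\delta\omega$. So $|(Bu)_x|\le r/M$ has conditional probability at most $16/(\delta MS)$. As $\E(1/S)=n-1$, in both cases
\[\Pr\big(r\|G(z)e_x\|_\infty\ge M\big)\le\frac{16n}{\delta M}\qquad(M>0).\]
Integrating this bound and summing over the columns, we find that
\[\E\big(r\|G(z)\|_\infty\big)^{1/2}\le8n\sqrt{n/\delta}.\]

By Markov's inequality, with probability at least $1-\beta/2$ we have $\M_r(r\|G\|_\infty)^{1/2}\le e^{C\Lambda}$ at every grid radius. By concavity of the logarithm, $h_\infty(r)\le C\Lambda$ at these radii. Since $\|G\|_\pi\le a^{-1/2}\|G\|_\infty$, the same holds for $h_\pi$.

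Theorem~\ref{thm:res} and \eqref{eq:grid} now give a). The upper bound in b) is \eqref{eq:musigma}. For the lower bound, when $k\ge2$, apply Theorem~\ref{thm:res} at a grid radius in $(|\mu_k|,2|\mu_k|]$. Part c) follows from Proposition~\ref{prop:cluster}.
\end{proof}

One consequence is a higher-order Cheeger inequality for the complex eigenvalues of $T$ itself.

\begin{corollary}
On the event of Theorem~\ref{thm:dense}, for every $k\ge2$,
\[\frac{|\mu_k|}{C\Lambda}\le\phi_k\le Ck^2\sqrt{\Lambda|\mu_k|}.\]
\end{corollary}

\begin{proof}
The first inequality follows from Lemma~\ref{lem:buser}. For the second, let $T^*$ be the adjoint of $T$ in the stationary inner product. The reversible chain $(T+T^*)/2$ has the same $\phi_k$ as $T$. The $k$th smallest eigenvalue $\nu_k$ of its Laplacian is at most $\sigma_k$, since $\re\langle f,Lf\rangle\le\|f\|_\pi\|Lf\|_\pi$. Lee, Oveis Gharan and Trevisan \cite{LOT} proved that $\phi_k\le Ck^2\sqrt{\nu_k}$ for reversible chains.
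\end{proof}

See \cite{Li} for the sharp dependence on $k$ in the reversible inequality.

\begin{remark}
The stationary weights are needed in Theorem~\ref{thm:dense} b). Let $n$ be even, let $F$ send the first half of the states to state $1$ and the rest to state $n$, and let $T=\frac12F+\frac1{2n}\1\1^\top$. Let $f$ equal $1$ on the first half and $-1$ on the second, except that $f_1=2$ and $f_n=-2$. Then $Lf=e_1-e_n$, so $L$ has two unweighted singular values that are at most $\sqrt{2/n}$. Yet $|\mu_2|\ge1/2$, and $|\mu_2|\ge(1-\delta)/2$ after the perturbation.
\end{remark}

\subsection{Random holding implies Perron cluster}\label{sec:hold}

The perturbation above destroys sparsity. In this subsection we randomise only the time spent at each state, and leave the law of the sequence of jumps unchanged.

\begin{theorem}\label{thm:hold}
Let $T_0$ be irreducible with stationary distribution $\pi^0$, and let $q$ be the least positive value of $\pi^0_x(T_0)_{xy}$ with $x\ne y$. Let $0<\delta\le1$ and $0<\beta\le1/2$. Let $\Theta=\diag(\theta_x)$, with the $\theta_x$ independent and uniform on $[1,1+\delta]$, and put
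\[T=I-\Theta^{-1}(I-T_0),\qquad\Lambda=\log\frac n{\delta\beta q}.\]
With probability at least $1-\beta$, in both norms and for all $r>0$,
\[K(r)\le C(\dim U_r)\,\Lambda\log n.\]
Consequently $|\mu_k|\le C(k\Lambda\log n)\sigma_k$ for every $k$. A partition into $k$ blocks with coupling $\epsilon$ for $T_0$ forces $|\mu_k|\le C(k\Lambda\log n)\epsilon$, and it is recovered exactly if $|\mu_{k+1}|\ge C(k\Lambda\log n)\epsilon$.
\end{theorem}

Diagonal noise gives direct control only of the products $G_{xy}G_{yx}$, and one factor could be huge while the other is tiny. The next lemma excludes this on a smaller disc.

\begin{lemma}\label{lem:two}
Let $H\ge1$ and $n\ge2$. Let $g_1,g_2$ be rational functions with no poles in $|z|<1$, such that
\begin{enumerate}[i)]
\item $|g_i(0)|\ge e^{-H}$ for $i=1,2$;
\item $|g_i(z)|\le e^H|z|/\re z$ for $i=1,2$, whenever $|z|<1$ and $\re z>0$;
\item $\M_1\log^+|g_1g_2|\le H$ and $\M_1\log^+|g_1|\le4n$.
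\end{enumerate}
Then $|g_1(z)|\le e^{CH}$ for $|z|\le\rho:=1/(20\log n)$.
\end{lemma}

\begin{proof}
Let $u_i$ be the Poisson integral of the boundary values of $\log|g_i|$, so that $u_i\ge\log|g_i|$. The function $p=u_1+u_2-\log|g_1g_2|$ is nonnegative and superharmonic, and $u_i\le\log|g_i|+p$. By i) and iii), $p(0)\le3H$.

We first bound $u_1$ in the right half-plane. Let $|z|\le1/2$ and $\re z>0$, and put $t=|z|/\re z$. The disc $D$ with centre $z$ and radius $\re z/2$ lies in the disc with centre $0$ and radius $3|z|/2$. The area mean of $p$ on the larger disc is at most $p(0)$, so its mean on $D$ is at most $27Ht^2$. By ii), $\log|g_i|\le H+\log(3t)$ on $D$. The mean value property now gives $u_i(z)\le CHt^2$ for $i=1,2$.

Next, $\M_1\log^-|g_1g_2|=\M_1\log^+|g_1g_2|-(u_1+u_2)(0)\le3H$. Hence $u_1+u_2\ge-9H$ on $|z|\le1/2$. Combining this with the upper bounds, we get
\begin{equation}\label{eq:u}
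|u_1(z)|\le CH(|z|/\re z)^2\qquad(|z|\le1/2,\ \re z>0).
\end{equation}

We now carry this bound across the imaginary axis. Let $v$ be analytic with $\re v=u_1$, and let $\Omega$ be the half-disc $\{|z-\rho|\le1/4,\ \re z\le\rho\}$. By \eqref{eq:u} and the gradient estimate for harmonic functions on discs of radius $\rho/2$, we have $|v'(z)|\le CH|z|^2/\rho^3$ on the diameter of $\Omega$. Since $\M_1\big|\log|g_1|\big|\le8n+H$, we also have $|v'|\le CnH$ throughout $\Omega$. Thus
\[F(z)=\frac{\rho^3v'(z)}{H(z-3\rho)^2}\]
is analytic on $\Omega$, with $|F|\le C$ on the diameter and $|F|\le Cn$ on the arc.

The disc $|z|\le\rho$ lies in $\Omega$, and at its points the arc has harmonic measure at most $C\rho$. The two-constants theorem gives $|F|\le Cn^{C\rho}\le C$ there, and so $|v'|\le CH/\rho$. Finally, ii) gives $u_1(0)\le\log|g_1(0)|+p(0)\le4H$. Hence $\log|g_1|\le u_1\le CH$ on $|z|\le\rho$.
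\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hold}]
The stationary distribution $\pi$ is proportional to $(\pi^0_x\theta_x)$. So $\pi_x\ge q/2$, and every positive flux $\pi_xt_{xy}$ with $x\ne y$ is at least $q/2$. If $f\perp\1$, then Cauchy--Schwarz along a path and \eqref{eq:form} give
\[\|f\|_\pi^2\le\max_{x,y}|f_x-f_y|^2\le(4n/q)\re\langle f,Lf\rangle.\]
Hence $|\mu_2|\ge a:=q/(4n)$, and there are at most $C\Lambda$ grid radii.

Write $G(z)=\Gamma\Theta$, where $\Gamma=(z\Theta+I-T_0)^{-1}$. Let $\Gamma^{(x)}$ be the inverse of $z\Theta+I-T_0$ with row and column $x$ deleted. For almost every $z$ on a given circle, all principal submatrices of $z\Theta+I-T_0$ are almost surely invertible. By the Schur complement formula, $z\Gamma_{xx}=1/(\theta_x-c)$, where $c$ does not depend on $\theta_x$. Hence $\E|z\Gamma_{xx}|^{1/2}\le3\delta^{-1/2}$, and the same bound holds for $\Gamma^{(x)}_{yy}$. For $x\ne y$ we have
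\[\Gamma_{xy}\Gamma_{yx}=\Gamma_{xx}\big(\Gamma_{yy}-\Gamma^{(x)}_{yy}\big).\]
By Cauchy--Schwarz, $\E|z^2G_{xy}G_{yx}|^{1/4}\le C\delta^{-1/2}$ for all $x,y$. As in the previous proof, with probability at least $1-\beta$,
\begin{equation}\label{eq:prod}
\M_r\log^+|z^2G_{xy}G_{yx}|\le C\Lambda
\end{equation}
for all $x,y$ and all grid radii $r$.

Assume \eqref{eq:prod}. Fix a grid radius $r$, let $N=\dim U_r$, and put
\[b(z)=\prod_{j=2}^N\frac{z+\mu_j}r.\]
Then $|b|\le2^N$ on $|z|\le r$, and $zb(z)G(z)$ has no poles in $|z|<r$. Its value at $0$ is $b(0)\1\pi^\top$, whose entries have modulus at least $(q/2)(a/4)^{N-1}$.

Let $g_1(z/r)$ and $g_2(z/r)$ be the $(x,y)$ and $(y,x)$ entries of $zb(z)G(z)$, and take $H=CN\Lambda$. We have just checked condition i) of Lemma~\ref{lem:two}. Condition ii) follows from \eqref{eq:right}, and iii) follows from \eqref{eq:prod} and the bound $h_\infty(r)\le3n$. The lemma gives
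\[|z|\,|b(z)|\,\|G(z)\|_\infty\le ne^{CH}\qquad(|z|=\rho r).\]
Since $\M_{\rho r}\log|b|\ge N\log\rho$, it follows that
\[h_\infty(\rho r)\le\log(e2^N+ne^{CH})+N\log(1/\rho)\le CN\Lambda.\]
The same bound holds for $h_\pi$, because $\pi_x\ge q/2$. By Theorem~\ref{thm:res} and \eqref{eq:mono},
\[K(r)\le K(\rho r)/\rho\le CN\Lambda\log n,\]
and \eqref{eq:grid} extends this to all $r$. The last assertions follow from \eqref{eq:musigma} and Proposition~\ref{prop:cluster}, since slowing the states cannot increase the coupling.
\end{proof}

\subsection{Gaps in the diagonal blocks imply Perron cluster}\label{sec:blocks}

Criteria that compare the coupling with the subdominant eigenvalues of the blocks go back to Courtois \cite{Cou}. The next theorem gives such a criterion with no randomness and no condition numbers.

\begin{theorem}\label{thm:blocks}
Suppose that $T=[T_{ij}]_{i,j=1}^k$ has coupling $\epsilon>0$, and let $r=6k\epsilon\lceil\log(5n)\rceil$. Suppose that for each $i$, either $T_{ii}$ or $\dnf(T_{ii})$ has just one eigenvalue, counted with multiplicity, at distance less than $r$ from $1$. Then $|\mu_k|<r$.
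\end{theorem}

\begin{proof}
Put $m=\lceil\log(5n)\rceil$ and $s=r/3$. For a sub-stochastic matrix $B$, let $R_B=s((1+s)I-B)^{-1}$. This is sub-stochastic, and it is a power series in $B$ with nonnegative coefficients. Hence
\[\tr R_T^m\ge\sum_i\tr R_{T_{ii}}^m.\]
An eigenvalue $\lambda$ of $B$ contributes $(s/(s+1-\lambda))^m$ to $\tr R_B^m$. This has modulus at most $1$, and at most $3^{-m}\le1/(5n)$ if $|1-\lambda|\ge r$.

Let $B=T_{ii}$ have order $n_i$. We claim that
\begin{equation}\label{eq:trace}
\tr R_B^m\ge1-\frac{m\epsilon}s-\frac{n_i}{5n}.
\end{equation}
If the hypothesis holds for $B$, this follows because the Perron root of $B$ lies in $[1-\epsilon,1]$. Suppose instead that it holds for $D=\dnf(B)=B+\ell u^\top$, where $0\le\ell\le\epsilon\1$ and $u=\1/n_i$. Then $\tr R_D^m\ge1-n_i/(5n)$. Since $R_D-R_B=s^{-1}R_D\ell u^\top R_B$,
\[\tr R_D^m-\tr R_B^m=s^{-1}\sum_{j=0}^{m-1}u^\top R_B^{m-j}R_D^{j+1}\ell\le m\epsilon/s,\]
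which again gives \eqref{eq:trace}.

As $m\epsilon/s=1/(2k)$, we obtain $\tr R_T^m\ge k-7/10$. If $|\mu_k|\ge r$, then $\tr R_T^m\le k-1+1/5$, a contradiction.
\end{proof}

\section{Extremal examples}\label{sec:ex}

\subsection{Clusters without eigenvalues}

Our first construction shows that the Perron cluster can be entirely absent.

\begin{theorem}\label{thm:hidden}
For every $n\ge2$ there is an irreducible stochastic matrix $T$ of order $n$, with a partition into two blocks of coupling at most $16/n$, such that $T^{n-1}$ has rank one. In particular, the eigenvalues of $T$ are $1,0,\dots,0$.
\end{theorem}

\begin{proof}
Let $m=n-1$, $p_j=(n-j)/n^2$ for $1\le j\le n$, and $P(z)=\sum_{j=1}^mp_jz^j$. Define the renewal sequence $(y_t)$ by $\sum_{t\ge0}y_tz^t=1/(1-P(z))$. Thus $y_0=1$ and $y_t=\sum_{j\le\min\{t,m\}}p_jy_{t-j}$.

For $1\le t\le m$, the differences $d_t=y_t-y_{t+1}$ satisfy
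\[d_t=n^{-2}-p_1p_t+\sum_{j=1}^{t-1}p_jd_{t-j}.\]
Since $p_1p_t<n^{-2}$ and $P(1)<1/2$, induction gives $0<d_t\le2/n^2$. In the same range,
\[y_t\ge y_n\ge\sum_{j=1}^mp_jp_{n-j}=\frac{n^2-1}{6n^3}\ge\frac1{8n}.\]

Take the states to be $0,\dots,m$, with the following transitions.
\begin{itemize}
\item Each state $t$ moves to $0$ with probability $1-y_{t+1}/y_t$.
\item Each state $t<m$ moves to $t+1$ with probability $y_{t+1}/y_t$.
\item State $m$ moves to $n-j$ with probability $p_jy_{n-j}/y_m$, for $1\le j\le m$.
\end{itemize}
The last probabilities sum to $y_n/y_m$, so $T$ is stochastic, and it is irreducible. State $0$ is left with probability $p_1<1/n$. Every other state $t$ moves to $0$ with probability $d_t/y_t\le16/n$. So the blocks $\{0\}$ and $\{1,\dots,m\}$ have the stated coupling.

Given a vector $f$, put $g_t=y_t(f_t-f_0)$ for $1\le t\le m$. Extend this sequence by $g_t=\sum_{j=1}^mp_jg_{t-j}$ for $t\ge n$. Then
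\[H_f(z)=(1-P(z))\sum_{t\ge1}g_tz^t\]
is a polynomial of degree at most $m$, with constant term $0$ and linear coefficient $g_1$. It vanishes only if $f$ is constant.

For $0\le t\le m$ we have $(Tf)_t-f_0=g_{t+1}/y_t$. So the sequence associated with $Tf$ is $g_{t+1}-g_1y_t$ for $1\le t\le m$. This remains true for $t\ge n$, since both sequences obey the recurrence. Passing to generating functions gives
\[H_{Tf}(z)=H_f(z)/z-g_1.\]
Each application of $T$ thus deletes the linear term and lowers the other exponents by one. After $m$ applications nothing remains, so $T^mf$ is constant for every $f$.
\end{proof}

It follows that the nonzero eigenvalues alone can never certify that clusters are absent.

\begin{corollary}\label{cor:hidden}
Let $k\ge2$ and $0<\epsilon\le1$. There is an irreducible stochastic matrix of order $O(k^2/\epsilon)$, with eigenvalues $1,0,\dots,0$, that has a partition into $k$ blocks with coupling at most $\epsilon$. Moreover, every stochastic matrix has the same nonzero eigenvalues, with multiplicities, as some stochastic matrix with such a partition.
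\end{corollary}

\begin{proof}
Let $F$ be an irreducible stochastic matrix with eigenvalues $1,0,\dots,0$. Substitute $F$ for state $0$ in the chain of Theorem~\ref{thm:hidden}. That is, each state of $F$ moves to state $1$ with probability $p_1$ and otherwise follows $F$, and transitions into $0$ are sent to a fixed state of $F$.

The vectors that are constant on the states of $F$ form an invariant subspace, on which the new matrix acts as the chain of Theorem~\ref{thm:hidden}. On the quotient it acts as $(1-p_1)F$ does modulo constants. So its eigenvalues are again $1,0,\dots,0$. The substitution adds one block, which leaks with probability at most $16/n$, and it raises the leak from each old block by at most $1/n$.

Start with $F=[1]$ and substitute $k-1$ times. The result has at most $kn$ states and coupling at most $(k+14)/n$; take $n=\lceil(k+14)/\epsilon\rceil$. For the last assertion, form the Kronecker product of this matrix with the given one.
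\end{proof}

\begin{remark}[Optimality]
Let $T_0$ be the matrix of Theorem~\ref{thm:hidden}. The direct sum $T_0\oplus I_{k-2}$ has $k$ blocks, coupling at most $16/n$, and $|\mu_k|=1$. Multiplying its Laplacian by $t\in(0,1]$ scales both quantities by $t$. So the linear dependence on the order in Corollary~\ref{cor:worst} is optimal whenever $k$ is at most half the order.

Next let $T=(1-\delta)T_0+\delta X$, where $X$ is \emph{any} stochastic matrix and $e^{-n}\le\delta\le n^{-2}$. Its coupling $\epsilon$ is at most $17/n$. The matrix $T^{n-1}$ is a convex combination of $T_0^{n-1}$ and another stochastic matrix, the latter with weight at most $n\delta$. Hence
\[|\mu_2|\ge1-(n\delta)^{1/n}\ge\frac{\log(n/\delta)}{6n}\ge\frac{\epsilon\log(n/\delta)}{102}.\]
Since $\sigma_2\le4\epsilon$, the logarithm cannot be improved in any part of Theorem~\ref{thm:dense}.
\end{remark}

\subsection{Doubly stochastic matrices}

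When the leak is required to be small only on average, there is a simpler construction. It gives the correct order in the problem of \cite{MS}.

\begin{example}\label{ex:ds}
Let $n=2m$. Let $F$ send $j$ to $j+1$ for $j<m$, and send each of $m,\dots,2m$ to a uniformly chosen element of $S=\{m+1,\dots,2m\}$. Then $F^m$ has rank one. Put
\[T=\frac m{m+1}F+\1v^\top,\]
where $v_1=1/n$, $v_j=1/(n(m+1))$ for $2\le j\le m$, and $v_j=0$ on $S$.

The entries of $v$ sum to $1/(m+1)$. The columns of $F$ sum to $0$, $1$ and $(m+1)/m$ in the three ranges of $j$, so $T$ is doubly stochastic. Modulo constant vectors $T$ is a multiple of $F$, so its eigenvalues are $1,0,\dots,0$. Each state of $S$ leaves $S$ with probability $1/(m+1)$, so $\phi_2\le2/(n+2)$.

By Lemma~\ref{lem:buser}, the second smallest ordinary singular value of $I-T$ is at most $8/(n+2)$. The test of \cite{CK} therefore detects clustering in a matrix that has the same eigenvalues as $\frac1n\1\1^\top$.
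\end{example}

\subsection{Diagonal blocks with the largest possible gap}

Our last example shows that Theorem~\ref{thm:blocks} needs its logarithm. It was suggested by the marker constructions of symbolic dynamics \cite[Chapter~10]{LM}.

\begin{example}\label{ex:clock}
Fix integers $m\ge2$ and $m^2\le Q\le e^m$, and let $\epsilon=1-2^{-1/m}$. The \emph{clock} has states $(v,a)$, with value $1\le v\le Q$ and age $0\le a<m$. At each step it draws $u$ uniformly from $\{1,\dots,Q\}$. It moves to $(u,0)$ if $u\le v$ or $a=m-1$, and to $(v,a+1)$ otherwise.

A state of $T$ consists of a clock state, a sign, and a flag that is always down at age $0$. At each step the clock moves. Independently, if the flag is down, then with probability $\epsilon$ the sign changes and the flag is raised. The flag is then lowered if the new age is $0$. There are $n=2Q(2m-1)$ states, and the partition by sign has coupling $\epsilon$.

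Let $f$ be an eigenvector for a nonzero eigenvalue $1/z$, so $|z|\ge1$. We may assume that $f$ is even or odd in the sign. It is determined by its values $f_v$ at the clock states $(v,0)$ with positive sign. Put $\rho_v=1-v/Q$ and $F_v=Q^{-1}\sum_{u\le v}f_u$ for $0\le v\le Q$. Conditioning on the next visit to age $0$ gives
\begin{equation}\label{eq:clock}
f_v=\alpha_vF_v+c_mz^m\rho_v^{m-1}F_Q,\qquad\alpha_v=\sum_{\ell=1}^{m-1}c_\ell z^\ell\rho_v^{\ell-1},
\end{equation}
where $c_\ell=1$ in the even case and $c_\ell=2(1-\epsilon)^\ell-1$ in the odd case.

In the odd case $c_m=0$, so \eqref{eq:clock} is triangular. A nonzero solution requires $\alpha_v=Q$ for some $v$, and hence $m|z|^m\ge Q$.

The even case is the eigenvalue problem for the clock. Put $D_v=F_v-(1-z\rho_v)F_Q$. Since $(1-z\rho_v)\alpha_v=z-z^m\rho_v^{m-1}$, equation \eqref{eq:clock} reads $f_v=\alpha_vD_v+zF_Q$. Therefore $D_v-D_{v-1}=\alpha_vD_v/Q$. As $D_Q=0$, every $D_v$ vanishes. Thus $f_v=zF_Q$ for all $v$, and $0=D_0=(z-1)F_Q$ forces $z=1$. So the clock has eigenvalues $1,0,\dots,0$.

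Each diagonal block of $T$ is block triangular. On the states with the flag down it is $1-\epsilon$ times the clock, and on the other states it is nilpotent. Its eigenvalues are therefore $1-\epsilon,0,\dots,0$. Nevertheless, using $\epsilon\le1/m$ and $n\le(Q/m)^5$, we have
\[|\mu_2|\ge1-(m/Q)^{1/m}\ge\frac{\log(Q/m)}{2m}\ge\frac{\epsilon\log n}{10}.\]
\end{example}

\section{Open problems}\label{sec:open}

\begin{itemize}
\item \textbf{Random holding.} We have not shown that Theorem~\ref{thm:hold} is optimal. Can the factor $\log n$ from Lemma~\ref{lem:two} be removed, and what is the correct dependence on $k$?
\item \textbf{Many blocks with gaps.} Example~\ref{ex:clock} settles the dependence on $n$ in Theorem~\ref{thm:blocks}. We do not know whether the factor $k$ is needed.
\item \textbf{Hiding many clusters.} What is the least order of a stochastic matrix with $k$ blocks, coupling at most $\epsilon$, and eigenvalues $1,0,\dots,0$? For fixed $k$ our results give $\Theta(1/\epsilon)$, but they do not determine the dependence on $k$.
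\item \textbf{Estimated chains.} Transition matrices are often estimated from a trajectory. Does the sampling noise alone give a logarithmic loss factor?
\end{itemize}

\end{document}
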